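# Signal Thresholds for Varying Coefficient Models with Hierarchical Structure and Feedback in the Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Feng obtained selection consistency and an oracle property for the varying coefficient (VC) model with hierarchical interactions, assuming independent observations, a fixed dimension $d$ and fixed coefficient functions. We remove these three restrictions and let the covariates depend on the whole past through an unknown rule. We assume known Hölder smoothness $\nu>1/2$, conditionally sub-Gaussian errors, bounds on the conditional index density and fourth moments, and a sample size at least polynomial in the sparsity and in $\log d$. The design must be nondegenerate on average over each of $B$ consecutive blocks. An exhaustive search selector then recovers the model with high probability under an explicit signal condition, and its refit equals the oracle estimator. In this condition an interaction pays only for the logarithm of the sparsity, while a main effect shares its $\log d$ cost with its interactions. Once $B$ exceeds a multiple of $\log n$, the condition matches lower bounds for independent data up to constants. For fixed $d$, order $\log n$ blocks are also necessary. In particular, for $\nu=2$ the minimax $L_2$ threshold is of order $n^{-4/9}$ with $C\log n$ blocks, but is $n^{-2/5+o(1)}$ with $o(\log n)$ blocks.

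**Keywords:** varying coefficient model; hierarchical structure; variable selection; adaptive design; minimax threshold

## 1. Introduction

In the varying coefficient model of Hastie and Tibshirani [1], a response is related to $d$ predictors by
$$Y=\sum_{j=1}^d X_j\beta_j(U)+\varepsilon, \tag{1}$$
where the $\beta_j$ are unknown smooth functions of an index $U$. Selecting variables in (1) means deciding which of these functions vanish identically.

This problem has been studied extensively. Wang and Xia [2] penalized a kernel estimator in fixed dimension; Wei et al. [3], Xue and Qu [4] and Li et al. [5] treated high dimensions; and Klopp and Pensky [6] derived minimax estimation rates. These works use independent sampling. Zhang and Wu [7] obtained consistent selection for weakly dependent series in which the index is time.

When products $X_jX_k$ are added to a model, it is customary to admit an interaction only together with both of its main effects. For constant coefficients, Zhao et al. [8] and Bien et al. [9] built this hierarchy into convex procedures, and She et al. [10] and Ye and Yang [11] studied minimax estimation. Li, Li and Feng [12] introduced the hierarchical VC model. Their Theorem 1 states selection consistency, and their Theorem 2 states that their estimator is uniformly within $o_p(n^{-2/5})$ of the oracle kernel estimator. Both concern independent data with fixed $d$ and fixed coefficients. Diverging dimension is left open there.

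Two further lines of work are closest to ours. The first asks how weak a function can be and still be selected. In Gaussian white noise, Ingster and Stepanova [13], Butucea and Stepanova [14] and Comminges and Dalalyan [15] showed that the answer is governed by nonparametric testing rates [16]. The second concerns feedback, in which earlier responses influence later covariates. For linear models, Deshpande et al. [17] and Jain et al. [18] reduced the resulting bias by processing the data in reverse order, and Deshpande et al. [19] debiased the Lasso online. Khamaru et al. [20], Lin et al. [21] and Lattimore [22] quantified the dimensional and logarithmic factors that feedback can cost in estimating a linear functional.

Here we study how hierarchy and feedback together determine the selection threshold. Firstly, we prove finite-sample versions of both conclusions of [12], for a new estimator, in high dimensions and without independence, stationarity or mixing. Secondly, we identify how the threshold for a main effect depends on its number of interactions, with matching lower bounds for independent data. Thirdly, we show that feedback can change the exponent of the threshold, even in fixed dimension and with a well-conditioned design. To preserve the exponent of independent sampling, nondegeneracy on order $\log n$ consecutive blocks is necessary and sufficient. To our knowledge these results are new.

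Several tools are borrowed. The backward pass comes from [17,18], the grouping of a term with its descendants from [8], the split-sample inner product from cross U-statistics [23], and the counting of competing models from [24]. The lower bounds use Ingster's priors [16] and the splitting lemma of Aumann and Maschler [25]. Steering the design by a running estimate is in the spirit of [22].

Section 2 defines the procedure, Section 3 states the results, Section 4 gives examples and Section 5 lists open questions. All theorems are proved in Appendix A.

## 2. Modeling and Estimation

We observe, in time order,
$$Y_i=\sum_{j=1}^dX_{ij}\beta_j(U_i)+\sum_{j<k}X_{ij}X_{ik}\phi_{jk}(U_i)+\varepsilon_i=W_i^\top\alpha(U_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$
with $U_i\in[0,1]$. A *term* is a main effect $a=\{j\}$ or an interaction $a=\{j,k\}$. Its regressor is $W_{ia}=\prod_{j\in a}X_{ij}$ and its coefficient is $\alpha_a$. The true model is $S=\{a:\alpha_a\not\equiv0\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2[0,1]$ or operator norm.

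A set of terms is *hierarchical* if it contains $\{j\}$ and $\{k\}$ whenever it contains $\{j,k\}$. Given $2\le s\le d$ and $N\ge s$, let $\mathcal H$ consist of the hierarchical sets with at most $s$ main effects and at most $N$ terms. We assume $S\in\mathcal H$ and put $\mathcal H_2=\{F\cup F':F,F'\in\mathcal H\}$. The *family* of $a$ in $A$ is
$$A(a)=\{a'\in A:a'\supseteq a\}.$$
Thus the family of a main effect consists of that effect and its interactions, and the family of an interaction is a singleton.

Split the sample into consecutive blocks $I_1,\dots,I_B$ of length $\ell$. We take $n=B\ell$ with $\ell$ even, which discards fewer than $2B$ observations. The procedure uses $s,N,B$, a level $\delta\in(0,1/4]$, and the constants $\nu,R,\sigma,\kappa,H$ of Section 3. Define
$$b=\lfloor B/4\rfloor,\qquad \gamma=\frac{\kappa}{8H^2},\qquad \Gamma=s\log\frac d\delta+N\log\frac s\delta+\log n,$$
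and the *feedback cost*
$$\Delta=(1-\gamma)^{2b}\big(Nn^{1/(2\nu+1)}+\Gamma\big). \tag{3}$$
The price of a term is
$$L_a=\begin{cases}\log(d/\delta)+\Delta,& a\text{ a main effect},\\ \log(s/\delta)+\Delta,& a\text{ an interaction},\end{cases}$$
and $L(D)=\sum_{a\in D}L_a$.

Let $q=\lceil\nu\rceil-1$. Let $V_K$ be the space of piecewise polynomials of degree at most $q$ on $K$ equal cells of $[0,1]$, and let $p_K$ be the $L_2$ projection onto it, applied componentwise. Write $\lceil x\rceil_2$ for the least of $1,2,4,\dots$ that is at least $x$, and set
$$J=\lceil (N^2n)^{1/(2\nu)}\rceil_2,\qquad K_0=\lceil n^{1/(2\nu+1)}\rceil_2,\qquad T=4NH^3/\kappa,\qquad \eta=1/(2H^2\ell).$$
The orthonormal piecewise Legendre basis $\psi$ of $V_J$ identifies $V_J^A$ with a Euclidean space. For $A\in\mathcal H_2$, put
$$z_i=\mathbf 1\{|W_{iA}|^2\le T\}\,W_{iA}\otimes\psi(U_i),\qquad G_l=\sum_{i\in I_l}z_iz_i^\top .$$

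The procedure has four steps.

**(1) Pilot.** For each $A\in\mathcal H_2$, let $\widetilde\theta_A$ minimize $\sum(Y_i-z_i^\top t)^2$ over $t\in V_{K_0}^A$, using the first $\max(1,2b)$ blocks.

**(2) Backward passes.** If $b\ge1$, start from $t_{2b+1}=\widetilde\theta_A$ and compute
$$t_l=t_{l+1}+\eta\sum_{i\in I_l}z_i(Y_i-z_i^\top t_{l+1})\quad(l=2b,\dots,1),\qquad \widehat\theta^{(1)}_A=\frac1b\sum_{l=1}^bt_l. \tag{4}$$
Obtain $\widehat\theta_A^{(2)}$ in the same way from blocks $2b+1,\dots,4b$, with the same starting value. If $b=0$, set both estimators equal to $\widetilde\theta_A$.

**(3) Comparisons.** For $F,F'\in\mathcal H$ with $F'\not\subseteq F$, let $A=F\cup F'$ and $D=A\setminus F$. For $a\in D$, put
$$k_a=|A(a)|,\qquad K_a=\big\lceil(n^2k_a/L_a)^{1/(4\nu+1)}\big\rceil_2,\qquad \omega_a=\min\Big\{1,\sqrt{L_a/(k_aK_a)}\Big\}.$$
Let $\Pi_a$ apply $p_{K_a}$ to the components in $A(a)$ and set the others to zero, and let $Q=\sum_{a\in D}\omega_a\Pi_a$. We say that $F'$ *rejects* $F$ if
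$$\big\langle Q\widehat\theta^{(1)}_A,\widehat\theta^{(2)}_A\big\rangle>c_*\sqrt{L(D)/n}\;\big|Q\widehat\theta_A^{(1)}\big|, \tag{5}$$
where $c_*$ is a constant.

**(4) Selection and refit.** Let $\widehat S$ minimize $L(F)$ among the $F\in\mathcal H$ that are never rejected, with $\widehat S=\emptyset$ if there are none. For any kernel $\mathcal K$ and bandwidth $h_n$, let $\widetilde\alpha_F(u)$ be the least-norm minimizer of $\sum_i(Y_i-W_{iF}^\top t)^2\mathcal K\{(U_i-u)/h_n\}$, extended by zero outside $F$. Set $\widehat\alpha=\widetilde\alpha_{\widehat S}$.

The selected model is always hierarchical, and $\widetilde\alpha_S$ is the oracle estimator of [12].

## 3. Theoretical Properties

Let $\mathcal F_i$ be generated by $(U_j,X_j)_{j\le i}$ and $(\varepsilon_j)_{j<i}$. Let $(\mathcal G_i)$ be any filtration to which $(U_i,X_i)$ is adapted, and write $\Omega_i(u)=E(W_iW_i^\top\mid\mathcal G_{i-1},U_i=u)$. Define
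$$\Psi(k,L)=\frac Ln+k\Big(\frac{L}{kn^2}\Big)^{2\nu/(4\nu+1)}. \tag{6}$$
Fix $\nu>1/2$, $R,\sigma>0$ and $0<\kappa\le1\le H$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on these five numbers. The conditions are as follows.

**C1.** $E(e^{t\varepsilon_i}\mid\mathcal F_i)\le e^{\sigma^2t^2/2}$ for all real $t$.

**C2.** Given $\mathcal G_{i-1}$, $U_i$ has a density $f_i\le H$. Moreover, $E\{(v^\top W_i)^4\mid\mathcal G_{i-1},U_i\}\le H^2|v|^4$ for every $v$ supported on a member of $\mathcal H_2$.

**C3.** With probability at least $1-\delta$, for every $l\le B$, every $A\in\mathcal H_2$ and almost every $u$,
$$\frac1\ell\sum_{i\in I_l}f_i(u)\,\Omega_i(u)_{AA}\succeq\kappa I. \tag{7}$$

**C4.** $|\alpha_a^{(q)}(u)-\alpha_a^{(q)}(u')|\le R|u-u'|^{\nu-q}$ for all $a,u,u'$.

**C5.** $n\ge C_0BNJ\Gamma$.

**C6.** For every $a\in S$,
$$\sum_{a'\in S(a)}\|\alpha_{a'}\|^2\ge C_0\,\Psi\big(|S(a)|,L_a\big). \tag{8}$$

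The functions $f_i$ and $\Omega_i$ are unknown and random. They need not be continuous in $u$ or converge in $i$, and each $\Omega_i$ may be singular. Under C5, we have $\Delta\le1$ as soon as $B\ge C\log n$. With $B$ of this order, $\nu=2$, bounded $s,N$ and $\delta=1/n$, C5 allows $\log d$ to be as large as a small multiple of $n^{3/4}/\log n$.

**Theorem 1.** *There are constants $c_*$ and $C_0$, depending only on $\nu,R,\sigma,\kappa,H$, such that C1–C6 imply*
$$P(\widehat S=S)\ge1-7\delta .$$

Condition (8) involves a main effect only through its family. A nonzero main effect may therefore be arbitrarily small if its interactions are large enough. The next result gives the oracle property.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold together with probability at least $1-8\delta$.*

*(1) $\widehat\alpha(u)=\widetilde\alpha_S(u)$ for every $u\in[0,1]$.*

*(2) Let $\lambda=\log(n/\delta)+\Delta$ and $K=\lceil(n/\lambda)^{1/(2\nu+1)}\rceil_2$. Let $\check\alpha=p_K\widehat\theta^{(1)}_{\widehat S}$, extended by zero. Then*
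$$\max_a\sup_u|\check\alpha_a(u)-\alpha_a(u)|\le C(\lambda/n)^{\nu/(2\nu+1)}.$$

For $\delta=1/n$ and $B\ge C\log n$, part (2) is the optimal uniform rate for a single regression function under independent sampling [26], with no factor involving $d$, $s$ or $N$. In fixed dimension, a finite error variance suffices for selection.

**Corollary 1.** *Fix $d,s,N$, and replace C1 by $E(\varepsilon_i\mid\mathcal F_i)=0$ and $E(\varepsilon_i^2\mid\mathcal F_i)\le\sigma^2$. Suppose C2–C5 hold with $\delta\to0$ and $\Delta\le1$, and C6 holds with a diverging sequence in place of $C_0$. Then $P(\widehat S=S,\ \widehat\alpha\equiv\widetilde\alpha_S)\to1$.*

When $\Delta\le1$, the thresholds in (8) cannot be improved in order, even for independent data with a known design law.

**Theorem 3.** *Suppose C5 holds. Let the $U_i$ be uniform, the $X_{ij}$ fair signs and the $\varepsilon_i$ standard normal, all independent. There is $c>0$ such that, in each problem below, every selector errs with probability greater than $\delta$ at some $\alpha$ satisfying C4. The coefficients on $S_0$ may be any known nonzero constants.*

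*(1) Let $1\le k\le\min(s,d/2,N/2)$ and $S_0=\{\{1\},\dots,\{k-1\}\}$. Either $S=S_0$, or $S$ also contains one further main effect and its $k-1$ interactions with $S_0$. Each added term has $\|\alpha_a\|^2\ge c\,\Psi(k,\log(d/\delta))/k$.*

*(2) Let $N>s$ and $S_0=\{\{1\},\dots,\{s\}\}$. Either $S=S_0$, or $S$ also contains one interaction, with $\|\alpha_a\|^2\ge c\,\Psi(1,\log(s/\delta))$.*

A feedback cost decaying exponentially in $B$ is also unavoidable. In the next theorem the sampling rule is unknown, as in Theorem 1, and differs between members of the family.

**Theorem 4.** *Let $d\ge2$, $\sigma=1$, $H=9$, $\kappa=1/16$ and $B\le(\log n)/10$. For all large $n$ there is a finite family of laws satisfying C1, C2 and C4, and satisfying C3 with $\delta=o(1)$, on which every selector has maximal error probability at least $1/2-o(1)$. Under each of these laws, either $S=\emptyset$, or $S=\{\{1\},\{2\}\}$ and*
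$$\min(\|\beta_1\|,\|\beta_2\|)\ge c\,(16^B\,n\log n)^{-\nu/(2\nu+1)}.$$

To combine the bounds, fix $d,s,N$, take $\sigma,H,\kappa$ as in Theorem 4, and let $\delta=1/28$. Let $\rho_n(B)$ be the infimum of those $\rho$ for which some selector errs with probability at most $1/4$ under every law satisfying C1–C4 with $S\in\mathcal H$ and $\|\alpha_a\|\ge\rho$ for all $a\in S$.

**Corollary 2.** *For large $n$ and $1\le B\le(\log n)^2$, with constants that may also depend on $d,s,N$,*
$$c\Big\{n^{-\frac{2\nu}{4\nu+1}}+e^{-10B}(n\log n)^{-\frac{\nu}{2\nu+1}}\Big\}\le\rho_n(B)\le C\Big\{n^{-\frac{2\nu}{4\nu+1}}+e^{-cB}n^{-\frac{\nu}{2\nu+1}}\Big\}.$$

Thus the testing rate $n^{-2\nu/(4\nu+1)}$ is attained when $B\ge C\log n$, and attaining it requires $B\ge c\log n$. If $B=o(\log n)$, then $\rho_n(B)=n^{-\nu/(2\nu+1)+o(1)}$, which is the exponent for estimation.

## 4. Examples

The examples are analytical. We use the hypercontractive inequality $Ep^4\le81(Ep^2)^2$, valid for multilinear polynomials $p$ of degree at most two in independent fair signs or independent standard normal variables [27].

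### 4.1. Independent Data in Fixed Dimension

Take the assumptions of [12] on $[0,1]$, with $f(u)\Omega(u)$ uniformly positive definite, as is implicit in the eigenvalue bounds used there. Then C2–C4 hold with $\nu=2$, $s=d$ and $N=d(d+1)/2$, for every $B$. Choose $B=\lceil C\log n\rceil$ and let $\delta\to0$ slowly. Corollary 1 gives both conclusions of [12] for $\widehat\alpha$, with the remainder $o_p(n^{-2/5})$ replaced by exact equality. The coefficients may also shrink with $n$, provided $n^{4/9}\min_{a\in S}\|\alpha_a\|\to\infty$.

### 4.2. Many Interactions with Feedback

Let the conditional density of $U_i$ lie in $[1/2,2]$. Let $X_{ij}=r_{ij}e_{ij}$, where the $e_{ij}$ are fresh standard normal variables and the $r_{ij}\in[1,2]$ are arbitrary functions of $U_i$ and the past. Then $\Omega_i$ is diagonal with entries in $[1,16]$. Hence C2 and C3 hold with $H=144$ and $\kappa=1/2$, for all $d,s,B$.

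Assume C1 and C4 with $\nu=2$. Take $\delta=1/n$, $B=\lceil C\log n\rceil$ and $s\asymp\log d\asymp n^{1/7}$, and suppose all pairs of the $s$ active variables interact. Then $BNJ\Gamma\asymp n^{27/28}\log^2n$, so C5 holds for large $n$. Since $\Psi(k,L)=k\Psi(1,L/k)$, C6 holds if every active interaction has norm at least $C(\log n)^{2/9}n^{-4/9}$, however small the main effects are. By Theorem 3, a main effect without interactions would need a norm of the polynomially larger order $n^{-26/63}$.

## 5. Conclusions and Future Works

Under C1–C6, exact selection and the oracle property hold for hierarchical VC models in high dimensions with unknown feedback. Hierarchy lets a family of terms share the cost of the search over variables. In fixed dimension, the exponent of the threshold depends on the number of blocks over which the design is nondegenerate.

Several questions remain. Our selector searches exhaustively, so it is impractical when $s$ is large, and its tuning requires the constants in C1–C4. We do not claim that C5, or the dependence of $\Delta$ on $N$ and $\Gamma$, is optimal. The bounds in Corollary 2 differ in the constant multiplying $B$ and by a logarithmic factor. Finally, C2 and C3 exclude the deterministic index $U_i=i/n$.

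## Appendix A

Taylor's theorem on each cell, together with the boundedness of $p_K$ in the supremum norm, gives
$$\sup_u|\alpha_a(u)-p_K\alpha_a(u)|\le CK^{-\nu}. \tag{A1}$$
Also $|\psi(u)|^2\le(q+1)^2J$. For large $C_0$, C5 gives $1\le L_a\le n$ and $1\le\lambda\le n$. If $1\le k\le2N$ and $1\le L\le n$, then $y=(n^2k/L)^{1/(4\nu+1)}$ satisfies
$$1\le y\le J,\qquad \Psi(k,L)-L/n=ky^{-2\nu}=\sqrt{kyL}/n. \tag{A2}$$
The bound $y\le J$ follows from $2Nn^2\le(N^2n)^2$. Consequently all the spaces $V_K$ used by the procedure are nested subspaces of $V_J$.

**Lemma A1.** *Under C2, C3 and C5, there is an event $\mathcal E_1$ of probability at least $1-2\delta$ on which $\kappa\ell I/4\preceq G_l\preceq2H^2\ell I$ for all $l$ and all $A\in\mathcal H_2$.*

**Proof.** Fix $A$ and condition on $(\mathcal G_{i-1},U_i)$. By C2 and Minkowski's inequality, $E|W_{iA}|^4\le(2NH)^2$. The Cauchy–Schwarz and Markov inequalities then give
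$$E\big[(v^\top W_{iA})^2\mathbf 1\{|W_{iA}|^2>T\}\big]\le2NH^2|v|^2/T=\kappa|v|^2/(2H).$$
Let $\bar G_l=\sum_{i\in I_l}E(z_iz_i^\top\mid\mathcal G_{i-1})$. Since $f_i\le H$, each summand is at most $H^2I$. On the event in C3 we also have $\bar G_l\succeq\kappa\ell I/2$.

Both $G_l$ and $\bar G_l$ are block diagonal over the $J$ cells, with diagonal blocks of dimension at most $2N(q+1)$. For a unit vector $v$ in one cell, $(v^\top z_i)^2$ lies in $[0,Z]$, where $Z=T(q+1)^2J$, and has conditional variance at most $ZH^2$.

Freedman's inequality [28] states that a martingale with increments bounded by $Z$ and total conditional variance at most $V$ exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Zt/3)\}$. Hence
$$P\{|v^\top(G_l-\bar G_l)v|>\kappa\ell/8\}\le2e^{-c\ell/(NJ)}\le2e^{-cC_0\Gamma}.$$
Take a union bound over $A$, $l$, the cells, and a $1/4$-net of each unit sphere, of size at most $9^{2N(q+1)}$. Since $|\mathcal H_2|\le(d+1)^{2s}s^{4N}$, there are at most $e^{C\Gamma}$ events. For large $C_0$, it follows that $\|G_l-\bar G_l\|\le\kappa\ell/4$ for all $A$ and $l$, with probability at least $1-\delta$. □

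**Lemma A2.** *Let $w_i$ be $\mathcal F_i$-measurable vectors and $\xi=\sum_iw_i\varepsilon_i$. Let $\mathcal E$ be any event on which $\sum_iw_iw_i^\top\preceq\vartheta I$, for a fixed $\vartheta>0$. Under C1, for every fixed symmetric $Q$ with $\|Q\|\le3$ and every $x>0$,*
$$P\big\{\mathcal E,\ |Q\xi|^2>\sigma^2\vartheta(2\operatorname{tr}Q^2+36x)\big\}\le e^{-x}.$$
*Under the error condition of Corollary 1, $P\{\mathcal E,\ |Q\xi|^2>x\sigma^2\vartheta\operatorname{tr}Q^2\}\le1/x$.*

**Proof.** The exponential supermartingale given by C1 yields $E(\mathbf 1_{\mathcal E}e^{v^\top\xi})\le e^{\sigma^2\vartheta|v|^2/2}$ for every fixed $v$. As in [29], substitute $v=Q\mathsf g/\sqrt{18\sigma^2\vartheta}$ and integrate over an independent standard normal vector $\mathsf g$. This gives
$$E\big(\mathbf 1_{\mathcal E}e^{|Q\xi|^2/(36\sigma^2\vartheta)}\big)\le\det(I-Q^2/18)^{-1/2}\le e^{\operatorname{tr}Q^2/18},$$
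and Markov's inequality proves the first claim.

For the second, replace $w_i$ by zero from the first $i$ with $\sum_{j\le i}|Qw_j|^2>\vartheta\operatorname{tr}Q^2$ onward. This changes nothing on $\mathcal E$, and the modified $Q\xi$ has second moment at most $\sigma^2\vartheta\operatorname{tr}Q^2$. □

**Lemma A3.** *Assume C1–C5. For $S\subseteq A\in\mathcal H_2$, let $\theta=p_J\alpha_A$. For $m=1,2$,*
$$\widehat\theta_A^{(m)}-\theta=r^{(m)}+\xi^{(m)},\qquad \xi^{(m)}=\sum_iw_i^{(m)}\varepsilon_i,$$
*where $w_i^{(m)}$ is $\mathcal F_i$-measurable and vanishes outside the blocks of pass $m$. On $\mathcal E_1$,*
$$\sum_iw^{(m)}_iw_i^{(m)\top}\preceq(C/n)I. \tag{A3}$$
*On an event $\mathcal E_2\subseteq\mathcal E_1$ of probability at least $1-3\delta$, we have $|r^{(m)}|^2\le C(1+\Delta)/n$ for all such $A$ and $m$.*

**Proof.** Write $z_iY_i=z_i(z_i^\top\theta+e_i+\varepsilon_i)$, where $e_i$ is the approximation error, taken to be zero for truncated observations. By (A1), $|e_i|\le C\sqrt{TN}J^{-\nu}\le Cn^{-1/2}$. Thus $\sum e_i^2\le C$.

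The pilot uses at least $n/4$ observations, so on $\mathcal E_1$ its Gram matrix has eigenvalues in $[cn,Cn]$. Let $\xi^{(0)}=n^{-1}\sum z_i\varepsilon_i$, summed over these observations. The normal equations give
$$|\widetilde\theta_A-\theta|\le C\big(|\theta-p_{K_0}\theta|+n^{-1/2}+|p_{K_0}\xi^{(0)}|\big).$$
The first term is at most $C\sqrt NK_0^{-\nu}$. To the last, apply Lemma A2 with $Q=p_{K_0}$ and $x=\log(|\mathcal H_2|/\delta)\le C\Gamma$. After removing probability at most $\delta$ from $\mathcal E_1$, we obtain an event $\mathcal E_2$ on which, for all $A\supseteq S$,
$$|\widetilde\theta_A-\theta|^2\le C\big(Nn^{1/(2\nu+1)}+\Gamma\big)/n. \tag{A4}$$
If $b=0$, this proves the lemma with $w_i^{(m)}=0$.

Let $b\ge1$, and consider the first pass; the second is identical. Put $M_l=I-\eta G_l$. Unrolling (4) gives
$$\widehat\theta_A^{(1)}-\theta=\frac1b\sum_{k=1}^bM_k\cdots M_{2b}(\widetilde\theta_A-\theta)+\sum_iw_i(e_i+\varepsilon_i), \tag{A5}$$
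where, for $i\in I_l$ and $l\le2b$,
$$w_i=\eta\Lambda_lz_i,\qquad \Lambda_l=\frac1b\sum_{k\le\min(l,b)}M_k\cdots M_{l-1}.$$
An empty product is $I$. The matrix $\Lambda_l$ involves only blocks before $I_l$, so $w_i$ is $\mathcal F_i$-measurable.

On $\mathcal E_1$ we have $\|M_l\|\le1-\gamma$, and hence $\|\Lambda_l\|\le1/(b\gamma)$. Since $\eta G_l\preceq I$ and $b\ell\ge n/8$,
$$\sum_iw_iw_i^\top=\eta^2\sum_l\Lambda_lG_l\Lambda_l^\top\preceq\frac{2\eta}{b\gamma^2}I\preceq\frac CnI.$$
This proves (A3), and also gives $|\sum w_ie_i|^2\le C/n$. By (A4) and (3), the first term in (A5) has squared norm at most $C\Delta/n$ on $\mathcal E_2$. □

**Proof of Theorem 1.** We first count models. Consider the hierarchical sets $A\ne S$ for which $A\cup S$ has at most $2s$ main effects. Once the main effects in the symmetric difference $A\triangle S$ are chosen, its interactions lie among at most $2s^2$ pairs. Therefore
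$$\sum_Ae^{-3L(A\triangle S)}\le\{1+(\delta/d)^3\}^d\{1+(\delta/s)^3\}^{2s^2}-1\le\delta. \tag{A6}$$

Next fix a comparison with $A=F\cup F'\supseteq S$. The projections $\Pi_a$ commute, and each term belongs to at most three families. It follows that
$$0\preceq Q\preceq3I,\qquad \operatorname{tr}Q^2\le3(q+1)\sum_{a\in D}\omega_a^2k_aK_a\le3(q+1)L(D).$$
Put $\varrho=\sqrt{L(D)/n}$ and $v=Q\widehat\theta_A^{(1)}$. For a suitable constant $C_1$, each of the following inequalities fails on $\mathcal E_2$ with probability at most $e^{-6L(D)}$:
$$\begin{aligned}|Q(\widehat\theta_A^{(1)}-\theta)|&\le C_1\varrho,\\ |\langle Q\theta,\widehat\theta_A^{(1)}-\theta\rangle|&\le C_1\varrho|Q\theta|,\\ |\langle v,\widehat\theta_A^{(2)}-\theta\rangle|&\le C_1\varrho|v|.\end{aligned}\tag{A7}$$
Indeed, $|r^{(m)}|\le C\varrho$ because $L(D)\ge1+\Delta$. For the martingale parts, use (A3) and Lemma A2 with $x=6L(D)$. The first inequality uses the matrix $Q$. The other two use the scalar weights $\langle Q\theta/|Q\theta|,w_i^{(1)}\rangle$ and $\langle v/|v|,w_i^{(2)}\rangle$, with $0/0=0$. The latter weights are $\mathcal F_i$-measurable, because $v$ is determined before the blocks of the second pass begin. We take $c_*=C_1$.

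*The true model is not rejected.* Let $F=S$. By hierarchy, $A(a)$ is disjoint from $S$ for every $a\in D$, so $Q\theta=0$ and $\langle v,\theta\rangle=0$. The third inequality in (A7) then rules out (5). The comparison depends on $F'$ only through $A$, and $D=A\triangle S$. By (A6), $S$ is rejected on $\mathcal E_2$ with probability at most $\delta$.

*Every other model of no greater price is rejected.* Let $F\ne S$ satisfy $L(F)\le L(S)$, and take $F'=S$. Then $D=S\setminus F$ is nonempty and $L(F\triangle S)\le2L(D)$. By (A6), all three inequalities (A7) hold on $\mathcal E_2$ for all such $F$, apart from probability $3\delta$.

For $a\in D$, the hierarchy of $F$ gives $A(a)=S(a)$. By (A1), (A2) and C6, for large $C_0$,
$$|\Pi_a\theta|^2\ge\sum_{a'\in S(a)}\|\alpha_{a'}\|^2-Ck_aK_a^{-2\nu}\ge\frac{C_0}2\Psi(k_a,L_a).$$
Moreover, $\omega_a\Psi(k_a,L_a)\ge L_a/(2n)$. This is immediate if $\omega_a=1$, and otherwise follows from (A2) and $K_a\le2y$. Hence
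$$\mu:=\langle Q\theta,\theta\rangle\ge C_0\varrho^2/4.$$
Since $|Q\theta|\le\sqrt{3\mu}$, (A7) gives
$$\langle v,\widehat\theta_A^{(2)}\rangle-c_*\varrho|v|\ge\mu-C_1\varrho\sqrt{3\mu}-2C_1\varrho\big(\sqrt{3\mu}+C_1\varrho\big). \tag{A8}$$
The right side is positive for large $C_0$, so $S$ rejects $F$. The total failure probability is at most $3\delta+\delta+3\delta$. □

**Proof of Theorem 2.** Part (1) holds whenever $\widehat S=S$. For part (2), apply Lemma A3 with $A=S$. The piecewise Legendre basis of $V_K^S$ has at most $N(q+1)J\le n$ elements. Apply Lemma A2 to each coordinate with $x=\log(n/\delta)$. On $\mathcal E_2$, apart from probability $\delta$, every coordinate of $p_K(\widehat\theta_S^{(1)}-\theta)$ is at most $C\sqrt{\lambda/n}$ in absolute value.

At any $u$, at most $q+1$ basis functions of a given component are nonzero, and each is bounded by $C\sqrt K$. By (A1), the uniform error is at most $C(\sqrt{K\lambda/n}+K^{-\nu})$, which is the stated bound. □

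**Proof of Corollary 1.** Lemma A1 does not involve the errors, so $P(\mathcal E_1)\to1$. Use the second part of Lemma A2 in place of the first. Then $|p_{K_0}\xi^{(0)}|^2=O_p(K_0/n)$, and $\Delta\le1$ gives $|r^{(m)}|=O_p(n^{-1/2})$.

The first two inequalities in (A7) hold with $O_p(1)$ in place of $C_1$. The third holds with $o_p(1)$, since $L(D)\to\infty$. There are boundedly many comparisons, and $\mu/\varrho^2\to\infty$ in (A8). Both parts of the proof of Theorem 1 therefore apply with probability tending to one. □

In the remaining proofs, $g$ is a fixed nonzero smooth function with compact support in $(0,1)$ and $|g|\le1$. A function $h\sum_{l\le K}\zeta_l\,g(Ku-l+1)$ with $|\zeta_l|\le1$ satisfies C4 whenever $hK^\nu$ is at most a small constant.

**Proof of Theorem 3.** Put $L=\log(d/\delta)$ in part (1), and $k=1$, $L=\log(s/\delta)$ in part (2). The number of enlarged models is at least $d/2$ and $s/2$, respectively. Suppose a selector always errs with probability at most $\delta$, and let $P_0$ be the law under $S_0$. Then some enlarged model $S_1$ has $P_0(\widehat S=S_1)\le2e^{-L}$.

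Write $\Psi=\Psi(k,L)$. By C5, $kJ\le n$ and $k^2L\le n$. Thus (A2) gives $\Psi\le2\sqrt{L/n}$ and $k\Psi\le2$. For the $k$ terms $a\in S_1\setminus S_0$, let
$$\alpha_a(u)=h\sum_{l\le K}\zeta_{al}\,g(Ku-l+1),$$
with independent fair signs $\zeta_{al}$. If $L/n\ge\Psi/2$, take $K=1$ and $h^2=c_1L/(nk)$. Otherwise take $K=\lceil y\rceil$ and $h^2=c_1K^{-2\nu}$, with $y$ as in (A2). For small $c_1$, C4 holds, $kh^2\le c_1\Psi$, and $\|\alpha_a\|^2\ge c\Psi/k$.

Let $P_1$ be the resulting mixture. Let $\mu,\mu'$ be the added regression functions for two independent draws of the signs. Then $|\mu\mu'|\le k^2h^2\le1$. The $k$ added regressors are independent fair signs, so $E_{X,U}\,\mu^4\le3k^2h^4$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2=E_{\zeta,\zeta'}\big(E_{X,U}\,e^{\mu\mu'}\big)^n\le e^{3nk^2h^4}\cosh^{kK}\big(nh^2\|g\|^2/K\big).$$
The first factor is at most $e^{12c_1^2L}$. Since $\cosh t\le\exp\{\min(t,t^2/2)\}$ for $t\ge0$, the second is at most $e^{c_1L}$ in either case. The product is at most $e^{L/3}$ for small $c_1$. As $L\ge\log8$, the Cauchy–Schwarz inequality gives
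$$P_1(\widehat S=S_1)\le(2e^{-2L/3})^{1/2}\le2^{-1/2}<1-\delta,$$
a contradiction. □

**Proof of Theorem 4.** We keep the covariates orthogonal to the posterior mean of the coefficients, and rotate that mean often enough to ensure (7).

*Construction.* For a small $c_1>0$, put
$$K=\big\lceil(16^Bn\log n)^{1/(2\nu+1)}\big\rceil,\qquad h=c_1K^{-\nu},\qquad r_0=4^{-B-1}.$$
Then $K\le n^{2/3}$ for large $n$, and $h\sqrt{n\log n/K}\le4c_1r_0$.

Let $\mathcal T$ consist of the unit vectors in $\mathbb R^2$ at angles $15^\circ$, $135^\circ$ and $255^\circ$. For $m$ in their convex hull, the unique law on $\mathcal T$ with mean $m$ is
$$\pi_m(\zeta)=(1+2\langle m,\zeta\rangle)/3 .$$
It is strictly positive if $|m|<1/2$. For $(\zeta_1,\dots,\zeta_K)\in\mathcal T^K$, let
$$(\beta_1,\beta_2)(u)=h\sum_{k\le K}\zeta_k\,g(Ku-k+1),$$
and let all other coefficients vanish. Every coordinate of every vector in $\mathcal T$ exceeds $1/4$ in absolute value. Hence $\|\beta_j\|\ge h\|g\|/4$ for $j=1,2$, as required.

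The sampling rule keeps a state $m_k\in\mathbb R^2$ for each cell $k$, initially zero. Divide every block into two equal *phases*. At the start of each phase, choose a jump $\tau_k$ for each cell. In the first phase, $\tau_k=(r_0,0)$. In later phases, $\tau_k$ is $m_k$ rotated by $90^\circ$ if $|m_k|\le1/4$, and is zero otherwise. Independently across cells, replace $m_k$ by $m_k\pm\tau_k$ with probabilities
$$\frac{\pi_{m_k\pm\tau_k}(\zeta_k)}{2\pi_{m_k}(\zeta_k)}. \tag{A9}$$
These sum to one because $\pi_m$ is affine in $m$.

At time $i$, draw $U_i$ uniformly, and let $k$ be its cell. Choose a unit vector $e\perp m_k$ by a fixed rule. Let $(X_{i1},X_{i2})$ be $e$ times a fresh fair sign, and let the other $X_{ij}$ be fresh fair signs. Define
$$\mu_i(\zeta)=h\,g(KU_i-k+1)\,\langle(X_{i1},X_{i2}),\zeta\rangle,$$
and observe $Y_i=\mu_i(\zeta_k)+\varepsilon_i$ with a fresh standard normal error. Then replace $m_k$ by the mean of the law on $\mathcal T$ proportional to
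$$\pi_{m_k}(\zeta)\exp\{\mu_i(\zeta)Y_i-\mu_i(\zeta)^2/2\}. \tag{A10}$$
Both updates keep $\pi_{m_k}$ strictly positive.

The family consists of these $3^K$ laws and a law $P_0$ with $\alpha=0$. Under $P_0$ the same rule is used, except that the two jump probabilities are $1/2$.

*Indistinguishability.* Let $P_1$ be the uniform mixture of the $3^K$ laws, and reveal the jumps to the selector. By (A9), (A10) and Bayes' formula, the posterior of $(\zeta_k)$ under $P_1$ is always $\prod_k\pi_{m_k}$. Averaging (A9) shows that the jumps are fair under $P_1$. Thus $P_1$ and $P_0$ differ only in the conditional laws of the responses.

Under $P_1$, that law is a normal location mixture. The locations are bounded by $h$, and they have mean zero because $e\perp m_k$. If $\mu,\mu'$ are independent locations, its $\chi^2$ divergence from $N(0,1)$ is $Ee^{\mu\mu'}-1\le h^4$. By the chain rule,
$$\mathrm{KL}(P_1\|P_0)\le nh^4\le n^{1-4\nu/(2\nu+1)}\to0 .$$
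Pinsker's inequality gives the asserted error bound.

*Verification of C2 and C3.* Let $\mathcal G_{i-1}$ contain everything generated before $U_i$, so that $f_i=1$. If $e$ has angle $\varphi$, then $\Omega_i(u)$ equals a block diagonal matrix $\Omega[\varphi]$. Its diagonal blocks are copies of $ee^\top$, the scalar $\sin^2(2\varphi)/4$, and ones. Hence $\Omega[\varphi]\preceq I$, and hypercontractivity gives C2 with $H=9$. Direct calculation also gives
$$\tfrac12\big(\Omega[\varphi]+\Omega[\varphi\pm\pi/4]\big)\succeq\tfrac18I,\qquad \|\Omega[\varphi]-\Omega[\varphi']\|\le|\varphi-\varphi'|. \tag{A11}$$

Fix any law in the family. By Chernoff's bound, every cell receives at most $2n/K$ observations, except with probability at most $Ke^{-n/(3K)}$. Consider the sums $\sum\mu_i(\zeta)\varepsilon_i$ over the observations in one cell, from the start of a phase to a given time in that phase. There are at most $3n^2$ such sums. Lemma A2, with $x=3\log n$, bounds all of them by $Ch\sqrt{n\log n/K}$ in absolute value, except with further probability $3/n$.

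On this event, the exponents in (A10) accumulated within a phase have absolute value at most
$$Ch\sqrt{n\log n/K}+3h^2n/K\le r_0/400,$$
for small $c_1$. Within a phase, each $m_k$ therefore stays within $e^{r_0/200}-1\le r_0/100$ of its starting value.

By induction, $r_0\le|m_k|\le2^{j-1}r_0$ just after the jump opening phase $j$, for $j\le2B$. Indeed, the length changes by at most one percent during a phase and stays below $1/4$. The next jump therefore multiplies it by $\sqrt2$, and rotates $m_k$ by exactly $\pm\pi/4$.

Fix a block and a cell, and let $\varphi$ be the angle of $e$, modulo $\pi$, at the end of the first phase of the block. Throughout that phase the angle is within $1/16$ of $\varphi$. Throughout the second phase it is within $1/16$ of one fixed value $\varphi\pm\pi/4$. By (A11), (7) holds with $\kappa=1/16$. □

**Proof of Corollary 2.** For fixed $d,s,N,\delta$, C5 holds for large $n$, and $L_a\le C(1+e^{-cB}n^{1/(2\nu+1)})$. Substituting in (6) and applying Theorem 1 gives the upper bound.

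Theorem 3(1), with $k=1$ and $\delta=1/4$, gives the first term of the lower bound, since its design satisfies (7) surely for every $B$. Theorem 4 gives the second term when $B\le(\log n)/10$. For larger $B$, we have $e^{-10B}\le1/n$, so the first term dominates. □
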